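# Bernoulli-Clip: The Exact Threshold for Low Slice-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slice decomposition writes a tensor as a sum of $d$ terms, the $i$-th of which has low rank along mode $i$. This format lacks an analogue of the truncated SVD: alternating least squares can stall at positive error on exactly representable inputs, and the standard guarantee for greedy deflation needs ranks that grow with the target accuracy. We determine how much extra rank an efficient method needs. Our algorithm, Bernoulli-Clip, takes from Bernoulli-LoRA the rule of updating one randomly chosen side while the others stay frozen. Given budgets $r_1,\dots,r_d$, it runs in polynomial time and competes with every decomposition whose ranks satisfy $\sum_i k_i/r_i\le 1$. Its squared error is within a factor $1+\varepsilon$ of the best such decomposition, up to an exponentially small additive term. Under the Small Set Expansion Hypothesis the threshold $1$ is exact: beyond it, no finite error factor is achievable. In particular, slice rank $dk$ suffices to compete with the best approximation of slice rank $k$.

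## 1 Introduction

Most low-rank formats come with an efficient approximation method that has a worst-case guarantee. For matrices it is the SVD. For the Tucker and tensor-train formats, SVDs of unfoldings are optimal up to a factor depending only on the order (De Lathauwer et al., 2000; Oseledets, 2011). For CP rank, relative error is attainable with a polynomially larger rank (Song et al., 2019).

We study a format suggested by low-rank adaptation (Hu et al., 2021). Building on RAC-LoRA (Malinovsky et al., 2024), Sokolov et al. (2025) proposed Bernoulli-LoRA, in which a coin decides whether the left or the right factor of the next update is frozen. A chain of such updates has the form
$$\Delta W=B\hat A+\hat BA,$$
where $B$ and $A$ collect the frozen factors. Now suppose that $N$ given matrices must all be approximated in this form, with $B$ and $A$ shared. Which factors should be frozen?

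This is the two-sided case of approximation by tensors of low *slice rank* (Tao, 2016; Sawin and Tao, 2016). The same model appears in latent trace-norm decomposition (Tomioka and Suzuki, 2013), two-way factor models (Yuan et al., 2023), and slice tensor component analysis of neural recordings (Pellegrino et al., 2024).

## 2 Problem Statement

Let $T\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}\otimes\mathbb R^N$. We call the first $d$ modes *sides*. The last mode indexes samples, and $N=1$ gives an ordinary tensor of order $d$. For subspaces $U_i\subseteq\mathbb R^{n_i}$, define
$$\mathcal S(U):=\sum_{i=1}^d\mathbb R^{n_1}\otimes\cdots\otimes U_i\otimes\cdots\otimes\mathbb R^{n_d}\otimes\mathbb R^N,\qquad f(U):=\min_{S\in\mathcal S(U)}\|T-S\|^2,$$
where $\|\cdot\|$ is the Frobenius norm. For $N=1$, the slice rank of $T$ is the least value of $\sum_i\dim U_i$ with $f(U)=0$.

Computing slice rank is NP-hard (Bläser et al., 2021), so an efficient method needs more rank than its competitor. We measure the excess by a vector $\alpha\in(0,1]^d$.

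**Problem $\mathrm P(\alpha)$.** Given $T$ and positive integers $r_1,\dots,r_d$, find $U$ with $\dim U_i\le r_i$ such that
$$f(U)\le C\cdot\min\{f(V):\dim V_i\le\alpha_ir_i\text{ for all }i\}+\delta\|T\|^2. \tag{1}$$

We ask for which $\alpha$ and $C$ this can be done in time polynomial in the input size and $\log(1/\delta)$. We assume $r_i<n_i$, since otherwise zero error is trivial.

## 3 Motivation

The usual SVD-based methods do not achieve (1) for any $C$. Take $d=2$ and $r_1=r_2=r$. Encode a weighted bipartite graph by one sample $\sqrt{w_{ab}}\,e_ae_b^\top$ per edge. Let the graph consist of two disjoint stars with centers on opposite sides, each with $r$ edges of weight 2 and one edge of weight 1. The two centers give zero error with dimensions $(1,1)$.

The heavy leaves, however, form a fixed point of alternating least squares with error 2. If one star is scaled to total weight below 1, the leading singular subspaces of the unfoldings also miss its center. Greedy deflation avoids these failures, but its standard analysis uses $O(k\log(1/\delta))$ slices to compete with $k$ (Remark 2).

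The closest earlier algorithms concern exact structure. For $d=2$, the least total dimension with $f(U)=0$ is the noncommutative rank, which operator scaling computes (Gurvits, 2004; Garg et al., 2016). Franks et al. (2023) recover the subspaces by a Sinkhorn iteration with inequality constraints on the marginals. For general $d$, tensor scaling was analyzed by Bürgisser et al. (2018), and the $G$-stable rank of Derksen (2022) lies within a factor $d/2$ of slice rank.

These invariants can jump under arbitrarily small perturbations, and the cited results do not give (1) for noisy inputs. We know of no earlier polynomial-time solution of $\mathrm P(\alpha)$ for any fixed $\alpha$ and $C$ when $d\ge2$.

## 4 Contributions

- **An algorithm for $\sum_i\alpha_i\le1$.** Bernoulli-Clip solves $\mathrm P(\alpha)$ with $C=1+\varepsilon$, and one run serves all such $\alpha$. It needs no assumption on $T$, and its iteration bound is independent of $n_1,\dots,n_d$ and $N$.
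- **Hardness for $\sum_i\alpha_i>1$.** Under the Small Set Expansion Hypothesis, $\mathrm P(\alpha)$ is hard for every $C$. For $d\ge3$ this holds even when $N=1$.
- **A guarantee for slice rank.** Slice rank $dk$ suffices to compete with slice rank $k$ at every noise level.

| Method | Slices used | Squared error |
|---|---|---|
| Alternating least squares | any fixed number | no relative bound |
| SVDs of the unfoldings | any fixed number | no relative bound |
| Greedy deflation | $O(k\log(1/\delta))$ | $\mathrm{OPT}_k+\delta$ |
| Bernoulli-Clip | $k$ per side | $(1+\varepsilon)\mathrm{OPT}_k+\delta$ |

*Table 1: Guarantees for a unit-norm tensor, where $\mathrm{OPT}_k$ is the least squared error at slice rank $k$.*

From Bernoulli-LoRA we take the random choice of side and the fact that averaging one-sided actions over the coin gives a Kronecker sum, $G\mapsto pH_BG+(1-p)GH_A$. In our setting a Kronecker sum is the logarithm of a joint rescaling of all sides. One random side therefore achieves a $1/d$ share of the first-order progress of a joint move (Lemma 2). We keep the frozen sides rather than resampling them.

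Other ingredients also have precedents. Our potential is a constrained form of the capacity used in the scaling papers above. Clipped spectral weights appear in iteratively reweighted least squares (Fornasier et al., 2011). Lowering a level until a budget is reached parallels primal-dual partial covering (Gandhi et al., 2004), and the descent estimate follows the pattern of randomized coordinate descent (Nesterov, 2012).

## 5 Notation

For a matrix $A$, the operator $A^{[i]}$ applies $A$ along side $i$. Operators on different sides commute. For a tuple $A=(A_1,\dots,A_d)$ we write $A\cdot T:=A_1^{[1]}\cdots A_d^{[d]}T$, and functions of a tuple are taken componentwise. The unfolding of $T$ along side $i$ is $T_{(i)}$.

Let $P_{U_i}$ be the orthogonal projector onto $U_i$. Then $\Pi_U:=\prod_i(I-P_{U_i})^{[i]}$ projects onto $\mathcal S(U)^\perp$, so $f(U)=\|\Pi_UT\|^2$. We rescale so that $\|T\|\le1$, and set
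$$r:=\max_ir_i,\qquad f^*:=\min\Big\{f(V):\sum_i\frac{\dim V_i}{r_i}\le1\Big\}.$$

## 6 Bernoulli-Clip Framework

Alternating least squares removes the chosen directions completely, which hides them from the other sides. Bernoulli-Clip only damps them. Its state is a tuple of weights in
$$\mathcal X:=\{(X_1,\dots,X_d):0\prec X_i\preceq I\}.$$
Define the weighted mass and the Gram matrix seen by side $i$ as
$$m(X):=\langle T,X\cdot T\rangle,\qquad M_i(X):=T_{(i)}\Big(\bigotimes_{j\ne i}X_j\otimes I_N\Big)T_{(i)}^\top .$$
The matrix $M_i(X)$ is positive semidefinite, has trace at most 1, and does not depend on $X_i$. Moreover, $m(X)=\operatorname{tr}(X_iM_i(X))$.

**Definition 1 (Clipped Update).** Fix a side $i$, a level $\lambda>0$ and a tolerance $\xi\ge0$. Take $\widetilde M=\sum_l\mu_lq_lq_l^\top$, with an orthonormal basis $(q_l)$ and $\mu_1\ge\mu_2\ge\cdots$, such that
$$M_i(X)\preceq\widetilde M,\qquad\operatorname{tr}\big(\widetilde M-M_i(X)\big)\le\xi\lambda. \tag{2}$$
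The updated tuple $X^+$ agrees with $X$ except for
$$X_i^+:=\sum_l\min\Big\{1,\frac{\lambda}{r_i\mu_l}\Big\}q_lq_l^\top ,$$
where the coefficient is 1 if $\mu_l=0$.

In exact arithmetic one takes $\widetilde M=M_i(X)$. The tolerance is there only to allow finite precision.

Given accuracies $\varepsilon,\delta\in(0,1)$ and a failure probability $\beta\in(0,1)$, set
$$\kappa:=\frac4\varepsilon,\quad\zeta:=\Big(\frac{\varepsilon}{20r}\Big)^2,\quad\gamma:=\frac{\zeta}{4\kappa},\quad D:=\Big\lceil\log_2\frac{4r\kappa}{\delta}\Big\rceil,\quad s:=\frac{\zeta}{32d\kappa D^2}.$$
The levels are $\lambda_\ell:=r(1+\gamma)^{-\ell}$, and $L$ is the first index with $\lambda_L\le\delta/\kappa$. Finally, let
$$K:=\lceil4d/s\rceil\,\lceil\log_2(3L/\beta)\rceil,\qquad\xi:=\zeta/(4K).$$

**Algorithm 1: Bernoulli-Clip**

1. Set $X_i=I$ and $U_i=\{0\}$ for all $i$.
2. For each stage $\ell=1,\dots,L$, set $\lambda=\lambda_\ell$ and repeat $K$ times:
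   - Draw a side $i$ uniformly at random. For $d=2$ this is a fair coin.
   - Replace $X$ by its clipped update on side $i$, and set $U_i=\operatorname{span}(q_1,\dots,q_{r_i})$.
   - **Exit A:** if $\mu_{r_i+1}>\lambda/r_i$, return $U$.
   - **Exit B:** if $m(X)\ge\kappa\lambda$, return $U$.
3. **Exit C:** return $U$.

### 6.1 Reformulation as a Block Minimization Step

Define the potential and its gap by
$$\Phi_\lambda(X):=\frac{m(X)}{\lambda}-\sum_{i=1}^d\frac{\ln\det X_i}{r_i},\qquad\Delta_\lambda(X):=\Phi_\lambda(X)-\min_{\mathcal X}\Phi_\lambda .$$
A clipped update minimizes $\Phi_\lambda$ over one side, up to $\xi$ (Lemma 1). The level falls slowly enough that random updates keep the gap small throughout the run.

A small gap implies that $f^*$ is at least about $m(X)-\lambda$. At Exit A, the chosen side has $r_i$ directions of mass $\lambda/r_i$ each, and removing them leaves an error of about $m(X)-\lambda$. The agreement of these two bounds gives the factor $1+\varepsilon$.

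## 7 Convergence and Hardness Results

Our main theorem is proved in Appendix B.

**Theorem 1.** *Let $\|T\|\le1$. With probability at least $1-\beta$, Algorithm 1 returns subspaces with $\dim U_i\le r_i$ and*
$$f(U)\le(1+\varepsilon)f^*+\delta .$$
*It performs at most $LK=O\big(d^2r^4\varepsilon^{-6}D^3\log(3L/\beta)\big)$ updates. For rational inputs, its bit complexity is polynomial in the input length, $1/\varepsilon$, $\log(1/\delta)$ and $\log(1/\beta)$.*

Two choices of budgets give the cases from the introduction.

**Corollary 1.** *In the sense of Theorem 1:*

1. *The choice $r_i=k$ yields a tensor of slice rank at most $dk$ that competes with every tensor of slice rank $k$.*
2. *For $d=2$ and any $p\in(0,1)$, shared factors of ranks $\lceil k_1/p\rceil$ and $\lceil k_2/(1-p)\rceil$ compete with the best shared factors of ranks $k_1$ and $k_2$.*

The converse rests on a standard complexity assumption.

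**Assumption 1 (Small Set Expansion Hypothesis; Raghavendra and Steurer, 2010).** For every $\nu>0$ there is $\rho>0$ such that it is NP-hard to distinguish regular graphs in which some set containing a $\rho$ fraction of the vertices has edge expansion at most $\nu$ from those in which every such set has expansion at least $1-\nu$.

**Theorem 2.** *Let Assumption 1 hold. Fix $d\ge2$ and $\alpha\in(0,1]^d$ with $\sum_i\alpha_i>1$. There is $c>0$ such that, given an integer $r$ and a tensor with entries in $\{0,\pm1\}$, it is NP-hard to distinguish the following cases:*

- **Yes:** *$f(V)=0$ for some $V$ with $\dim V_i\le\alpha_ir$ for all $i$.*
- **No:** *$f(U)\ge c$ for every $U$ with $\dim U_i\le r$ for all $i$.*

*For $d\ge3$ the same holds with $N=1$, under randomized reductions.*

The proof is in Appendix C. A method satisfying (1) with $\delta<c/\|T\|^2$ separates these cases, whatever the value of $C$. Together the two theorems answer the question of Section 2.

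**Corollary 2 (Threshold).** *Let $d\ge2$. If $\sum_i\alpha_i\le1$, then $\mathrm P(\alpha)$ is solvable in randomized polynomial time with $C=1+\varepsilon$. If $\sum_i\alpha_i>1$, it is not so solvable for any $C$, unless Assumption 1 fails or $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Remark 1 (Scope).** The threshold is exact when a budget is prescribed for each side. If only the total is prescribed, we do not claim that the factor $d$ in Corollary 1 is optimal. The exponents in Theorem 1 are not optimized, and we report no experiments.

# Appendix

## A Basic Facts

**Contractions.** If $\|C_i\|_{\rm op}\le1$ and $V_i':=C_iV_i$ for all $i$, then
$$\|\Pi_{V'}(C\cdot T)\|^2\le f(V). \tag{3}$$
To see this, write $T=T_0+E$ with $T_0\in\mathcal S(V)$ and $\|E\|^2=f(V)$. Then $C\cdot T_0\in\mathcal S(V')$ and $\|C\cdot E\|\le\|E\|$.

**Monotonicity.** If $0\preceq A_i\preceq A_i'$ for all $i$, then
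$$\langle T,A\cdot T\rangle\le\langle T,A'\cdot T\rangle. \tag{4}$$

**A scalar bound.** Let $z>0$. Choosing $u=\sqrt z$ shows that
$$\frac{u}{1+u}\,x\le u+z\ \text{ for all }u>0\quad\Longrightarrow\quad x\le(1+\sqrt z)^2. \tag{5}$$

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For a vector $\sigma$ of independent signs and an absolute constant $c_0>0$,
$$\Pr\big[|\sigma^\top A\sigma-\operatorname{tr}A|>t\big]\le2\exp\big(-c_0\min\{t^2/\|A\|^2,\;t/\|A\|_{\rm op}\}\big).$$
If $0\preceq A\preceq I$, then $\|A\|^2\le\operatorname{tr}A$, and hence
$$\Pr\big[\sigma^\top A\sigma<\tfrac12\operatorname{tr}A\big]\le2\exp(-c_0\operatorname{tr}A/4). \tag{6}$$

**Remark 2 (Greedy deflation).** Combining (3) with $I-\Pi_{V'}\preceq\sum_iP_{V_i'}^{[i]}$ shows that every residual $S=\Pi_UT$ satisfies $\|S\|^2-\mathrm{OPT}_k\le k\max_i\|S_{(i)}\|_{\rm op}^2$. Removing the largest singular direction therefore shrinks the excess error by a factor $1-1/k$. This gives the entry in Table 1.

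## B Analysis of Bernoulli-Clip

### B.1 One Update

**Lemma 1.**

1. *If $X'\in\mathcal X$ differs from $X$ only on side $i$, the clipped update on that side satisfies $\Phi_\lambda(X^+)\le\Phi_\lambda(X')+\xi$.*
2. *The potential $\Phi_\lambda$ has a minimizer $X^*$ with $X_i^*\succeq\min\{1,\lambda/r\}I$ for all $i$.*
3. *At the levels used by Algorithm 1, these minimizers and all iterates have every component at least $e^{-D}I$.*

*Proof.* Consider $\operatorname{tr}(Y\widetilde M)/\lambda-r_i^{-1}\ln\det Y$ over $0\prec Y\preceq I$, and put $y_l:=q_l^\top Yq_l\in(0,1]$. By Hadamard's determinant inequality, this function is at least
$$\sum_l\Big(\frac{y_l\mu_l}{\lambda}-\frac{\ln y_l}{r_i}\Big),$$
with equality when $Y$ is diagonal in the basis $(q_l)$. Each term is minimized at $y_l=\min\{1,\lambda/(r_i\mu_l)\}$, so $X_i^+$ is a minimizer. By (2), replacing $M_i(X)$ with $\widetilde M$ raises the function by an amount in $[0,\xi]$. This proves part 1.

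All terms of $\Phi_\lambda$ are nonnegative, and $\Phi_\lambda\to\infty$ when some $\det X_i\to0$. Hence a minimizer exists. Applying an exact clipped update to each side in turn keeps it a minimizer. Since $M_i\preceq I$, the result satisfies the bound in part 2.

In the algorithm, $\delta/(2\kappa)\le\lambda\le r$ and $\mu_1\le1+\xi\lambda\le2$. All the weights are therefore at least $\delta/(4r\kappa)\ge e^{-D}$, which proves part 3. ∎

The next lemma averages over the choice of side.

**Lemma 2 (Descent).** *Let $X$ be an iterate with $m(X)\le2\kappa\lambda$. A clipped update on a uniformly random side satisfies*
$$\mathbb E\,\Delta_\lambda(X^+)\le\Big(1-\frac sd\Big)\Delta_\lambda(X)+2\kappa D^2s^2+\xi .$$

*Proof.* Put $S:=X^{1/2}\cdot T$ and $H_i:=\ln\big(X_i^{-1/2}X_i^*X_i^{-1/2}\big)$. By Lemma 1, $\|H_i\|_{\rm op}\le D$. Define
$$g_i:=\frac{\langle S,H_i^{[i]}S\rangle}{\lambda}-\frac{\operatorname{tr}H_i}{r_i}.$$
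The operators $H_i^{[i]}$ commute, so
$$m(X^*)=\Big\langle S,\exp\Big(\sum_iH_i^{[i]}\Big)S\Big\rangle\ge m(X)+\sum_i\langle S,H_i^{[i]}S\rangle .$$
Also $\ln\det X_i^*=\ln\det X_i+\operatorname{tr}H_i$. Together these give
$$\sum_ig_i\le-\Delta_\lambda(X). \tag{7}$$

Let $X^{(i)}$ be $X$ with its $i$-th component replaced by $X_i^{1/2}e^{sH_i}X_i^{1/2}$. Since $e^{sx}\le1-s+se^x$, this component is at most $(1-s)X_i+sX_i^*\preceq I$. Thus $X^{(i)}\in\mathcal X$. As $sD\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$,
$$\Phi_\lambda(X^{(i)})\le\Phi_\lambda(X)+sg_i+s^2D^2\frac{m(X)}{\lambda}.$$
Apply part 1 of Lemma 1 with $X'=X^{(i)}$, average over $i$, and use (7). ∎

### B.2 Tracking the Level

**Lemma 3.** *With probability at least $1-\beta$, the bound $\Delta_\lambda(X)\le\zeta$ holds immediately before and after every update of Algorithm 1.*

*Proof.* By part 2 of Lemma 1, the initial tuple minimizes $\Phi_{\lambda_0}$. It also has $m(X)\le\kappa\lambda_0$.

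Suppose that stage $\ell$ is entered with $\Delta_{\lambda_{\ell-1}}(X)\le\zeta/2$. Exit B has not occurred, so $m(X)\le\kappa\lambda_{\ell-1}$. Lowering the level raises the potential of $X$ by $\gamma m(X)/\lambda_{\ell-1}\le\zeta/4$, and it does not lower the minimum.

Let $\Delta_t$ be the gap after $t$ updates of this stage. We have just shown that $\Delta_0\le3\zeta/4$. Lemma 1 gives $\Delta_{t+1}\le\Delta_t+\xi$, and $K\xi=\zeta/4$. Hence $\Delta_t\le\zeta$ throughout the stage. Moreover, if some $\Delta_t\le\zeta/4$, all later gaps in the stage are at most $\zeta/2$.

Set $Z_t:=\Delta_t$ if the algorithm has passed the exit tests of the first $t$ updates and $\Delta_0,\dots,\Delta_t>\zeta/4$. Otherwise set $Z_t:=0$. Before each update, $m(X)\le(1+\gamma)\kappa\lambda\le2\kappa\lambda$, so Lemma 2 applies. Our parameters satisfy
$$2\kappa D^2s^2=\frac{s\zeta}{16d},\qquad\xi\le\frac{s\zeta}{16d}.$$
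When $Z_t>0$, these two terms sum to at most $s\Delta_t/(2d)$. Therefore $\mathbb EZ_{t+1}\le(1-\frac{s}{2d})\mathbb EZ_t$. By Markov's inequality,
$$\Pr[Z_K>0]\le\frac{\mathbb EZ_K}{\zeta/4}\le3e^{-Ks/(2d)}\le\frac\beta L .$$
Outside this event, the stage either exits or ends with gap at most $\zeta/2$. A union bound over the stages finishes the proof. ∎

### B.3 Consequences of a Small Gap

**Lemma 4 (Lower Bound on the Optimum).** *If $\Delta_\lambda(X)\le\zeta$, then $m(X)\le f^*+(1+\sqrt\zeta)^2\lambda$.*

*Proof.* Let $V$ attain $f^*$. Put $S:=X^{1/2}\cdot T$ and $V_i':=X_i^{1/2}V_i$. For $u>0$ and $\theta:=u/(1+u)$, define $X'\in\mathcal X$ by
$$X_i':=X_i^{1/2}(I-\theta P_{V_i'})X_i^{1/2}.$$
Simultaneous diagonalization of the commuting projectors gives
$$\prod_i(I-\theta P_{V_i'})^{[i]}\preceq(1-\theta)I+\theta\,\Pi_{V'} .$$
Evaluating both sides at $S$ and using (3), we obtain $m(X')\le m(X)-\theta\,(m(X)-f^*)$.

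The determinant part of the potential rises by $\ln(1+u)\sum_i\dim V_i/r_i\le u$. Hence
$$-\zeta\le\Phi_\lambda(X')-\Phi_\lambda(X)\le-\theta\,\frac{m(X)-f^*}{\lambda}+u .$$
The claim follows from (5). ∎

**Lemma 5 (Small Overflow).** *If $\Delta_\lambda(X)\le\zeta$ and $\operatorname{rank}(I-X_i)\le r_i$, then every $\widetilde M$ satisfying (2) has $\mu_{r_i+1}\le(1+\varepsilon/5)\lambda/r_i$.*

*Proof.* By a dimension count, $\operatorname{span}(q_1,\dots,q_{r_i+1})$ contains a unit vector $v$ with $X_iv=v$. Replace $X_i$ by $X_i-\theta vv^\top$, where $\theta=u/(1+u)$. The new tuple lies in $\mathcal X$, so
$$-\zeta\le-\theta\,\frac{v^\top M_i(X)v}{\lambda}+\frac{u}{r_i}.$$
By (5), $r_iv^\top M_i(X)v/\lambda\le(1+\sqrt{r_i\zeta})^2$. By (2), $\mu_{r_i+1}\le v^\top M_i(X)v+\xi\lambda$. Since $\xi\le\zeta$ and $r\zeta\le1$,
$$\frac{r_i\mu_{r_i+1}}{\lambda}\le1+2\sqrt{r\zeta}+2r\zeta\le1+4r\sqrt\zeta=1+\frac\varepsilon5 .\qquad∎$$

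### B.4 Proof of Theorem 1

Work on the event of Lemma 3. Initially, and after every update that does not trigger Exit A, the range of $I-X_j$ lies in $U_j$ for every $j$. Since $0\preceq I-X_j\preceq I$, this implies
$$I-P_{U_j}\preceq X_j\quad\text{for all }j. \tag{8}$$
By (4), we then have $f(U)\le m(X)$.

**Exit C.** Here $f(U)\le m(X)<\kappa\lambda_L\le\delta$.

**Exit B.** Lemma 4 gives $m(X)\le f^*+2\lambda\le f^*+\frac\varepsilon2m(X)$. Hence $f(U)\le m(X)\le(1+\varepsilon)f^*$.

**Exit A.** Let $X$ and $X^+$ be the tuples before and after the last update, made on side $i$. Put
$$a:=\sum_{l>r_i}\min\{\mu_l,\lambda/r_i\}.$$
The first $r_i+1$ eigenvalues exceed $\lambda/r_i$. Thus $\lambda\le r_ia$ and $\operatorname{tr}(X_i^+\widetilde M)=\lambda+a$. By (2) and Lemma 4 applied to $X^+$,
$$\lambda+a-\xi\lambda\le m(X^+)\le f^*+(1+\sqrt\zeta)^2\lambda .$$
It follows that $a\le f^*+4\sqrt\zeta\,\lambda\le f^*+\frac\varepsilon5a$.

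Inequality (8) still holds for $j\ne i$. Using (4), (2), and Lemma 5 applied to $X$, we get
$$f(U)\le\operatorname{tr}\big((I-P_{U_i})M_i(X)\big)\le\sum_{l>r_i}\mu_l\le\Big(1+\frac\varepsilon5\Big)a\le\frac{1+\varepsilon/5}{1-\varepsilon/5}f^*\le(1+\varepsilon)f^* .$$

**Number of updates.** The definitions give $L=O(r^2\varepsilon^{-3}D)$ and $K=O\big(d^2r^2\varepsilon^{-3}D^2\log(3L/\beta)\big)$.

**Bit complexity.** If $T$ and $X$ are rational, so are $m(X)$ and $M:=M_i(X)$. It remains to produce $\widetilde M$. Let $\omega$ be the largest power of two not exceeding $\xi\lambda/(2n_i)$.

A Jacobi rotation on the largest off-diagonal entry multiplies the squared off-diagonal norm by at most $1-2/n_i^2$. Rounding the tangent of the half-angle to $O(\log(n_i/\omega))$ bits gives an exactly orthogonal rational rotation, and changes the resulting off-diagonal norm by at most $\omega/(2n_i^2)$. After $O(n_i^2\log(2/\omega))$ rotations we have a rational orthogonal $Q$ such that $Q^\top MQ$ has off-diagonal norm at most $\omega$.

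Add $\omega$ to each diagonal entry of $Q^\top MQ$ and round up to a multiple of $\omega$. These eigenvalues, with the columns of $Q$ as eigenvectors, define a matrix $\widetilde M$ satisfying (2). The bit length of $X_i^+$ is polynomial in $n_i$, $\log(1/\omega)$ and the bit length of $\lambda_\ell$, so it does not accumulate across updates. ∎

## C Proof of Theorem 2

We use the hardness of Max UnCut Hypergraph Bisection. Hyperedges are nonempty and may be repeated.

**Theorem 3 (Manurangsi, 2018).** *Under Assumption 1, for every $\nu>0$ it is NP-hard to distinguish the following cases for a hypergraph:*

- **Yes:** *there is a bisection of the vertices such that each half fully contains at least a $\frac12-\nu$ fraction of the hyperedges.*
- **No:** *every set of at most half the vertices fully contains at most a $\nu$ fraction of the hyperedges.*

Put $\bar\alpha:=\sum_i\alpha_i$, and define $\eta>0$ by $1/\bar\alpha=1-3\eta$. Choose an integer $h\ge1$ and then $\nu>0$ such that
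$$2^{-h}+(2^h+2)h\nu\le\eta\min_i\alpha_i. \tag{9}$$
In particular, $4h\nu<\eta$.

**Step 1: a graph.** Let $G$ have the hyperedges as its vertices. Two vertices are adjacent when the hyperedges intersect, and loops are included.

In the Yes case, $G$ has disjoint sets $A_0,A_1$ of density at least $\frac12-\nu$ with no edge between them. In the No case, any two sets of density above $\nu$ are joined by an edge, because each covers more than half of the hypergraph's vertices.

**Step 2: a power of the graph.** Let $G^h$ be the graph on $h$-tuples in which two tuples are adjacent when they are adjacent in every coordinate. Let $n$ be its number of vertices. By repeating hyperedges we may assume that $n$ exceeds any fixed constant. Set $r:=\lfloor(1-\eta)n\rfloor\ge(1-2\eta)n$, and let $\mathcal W$ be the set of walks $(x_1,\dots,x_d)$ in $G^h$.

*Yes case.* The $2^h$ cells $A_{\sigma_1}\times\cdots\times A_{\sigma_h}$ are pairwise non-adjacent. Each has density at most $(\frac12+\nu)^h\le2^{-h}+h\nu$. The set $R$ of remaining vertices has density at most $2h\nu$.

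Distribute the cells among the sides, giving side $i$ at most $\lceil2^h\alpha_i/\bar\alpha\rceil$ of them. Let $C_i$ be the union of $R$ and the cells given to side $i$. By (9),
$$|C_i|\le(\alpha_i/\bar\alpha+\eta\alpha_i)\,n=\alpha_i(1-2\eta)n\le\alpha_ir .$$
A walk either meets $R$ or stays within one cell. In both cases, $x_i\in C_i$ for some $i$.

*No case.* Any two sets of density above $h\nu$ in $G^h$ are joined by an edge. We show this by induction on $h$. For each of the two sets, the first coordinates whose fibers have density above $(h-1)\nu$ form a set of density above $\nu$. Choose an adjacent pair of such coordinates and apply the induction hypothesis to their fibers.

Now let $I_1,\dots,I_d$ have density at least $\eta/2>2h\nu$. Put $J_1:=I_1$, and let $J_{j+1}$ consist of the vertices of $I_{j+1}$ with a neighbor in $J_j$. If $J_j$ has density above $h\nu$, its non-neighbors have density at most $h\nu$, so $J_{j+1}$ also has density above $h\nu$. Thus $I_1\times\cdots\times I_d$ contains a walk.

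If a function $\phi_i$ on the vertices takes values in $[0,1]$ and has mean at least $\eta$, then $\{\phi_i\ge\eta/2\}$ has density at least $\eta/2$. For any such $\phi_1,\dots,\phi_d$ we conclude that
$$\sum_{x\in\mathcal W}\prod_{i=1}^d\phi_i(x_i)\ge c:=(\eta/2)^d. \tag{10}$$

**Step 3: the tensor.** Take $N=|\mathcal W|$ and
$$T:=\sum_{x\in\mathcal W}e_{x_1}\otimes\cdots\otimes e_{x_d}\otimes e_x .$$
In the Yes case, the coordinate subspaces indexed by the sets $C_i$ give zero error.

In the No case, let $\dim U_i\le r$, and let $\phi_i$ be the diagonal of $I-P_{U_i}$. Its mean is at least $\eta$, and $f(U)$ equals the left side of (10). This proves the first assertion.

**Step 4: removing the sample mode.** Let $d\ge3$. Replace every vertex by $b:=n^3$ copies, and use the budget $rb$. Define $T\in(\mathbb R^{nb})^{\otimes d}$ to have independent random signs at the positions lying over walks, and zeros elsewhere. In the Yes case, the copies of the sets $C_i$ give zero error.

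In the No case, fix $U$ with $\dim U_i\le rb$. Then $f(U)=\sigma^\top A\sigma$, where $\sigma$ is the vector of signs and $A$ is a principal submatrix of $\Pi_U$. Let $\phi_i(y)$ be the mean of the diagonal of $I-P_{U_i}$ over the copies of vertex $y$. By (10), $\operatorname{tr}A\ge cb^d$. Hence (6) gives
$$\Pr\big[f(U)<cb^d/2\big]\le2\exp(-c_0cb^d/4).$$

Put $\omega:=\sqrt{c/8}\,n^{-d/2}/d$. By the volume bound, the set of orthogonal projectors of rank at most $rb$ contains an $\omega$-net in operator norm of size at most $(3/\omega)^{(nb)^2}$. The number of $d$-tuples from this net is $\exp(O(n^2b^2\log n))=\exp(o(b^3))$. So, with probability $1-o(1)$, every such tuple has error at least $cb^d/2$.

For an arbitrary $U$, some tuple $U'$ from the net satisfies $\|\Pi_U-\Pi_{U'}\|_{\rm op}\le d\omega$. Since $\|T\|\le(nb)^{d/2}$,
$$\|\Pi_UT\|\ge\sqrt{cb^d/2}-\sqrt{cb^d/8}=\sqrt{cb^d/8}.$$
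Thus $f(U)\ge c$ for all admissible $U$, which completes the proof. ∎
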